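# Optimal Error Exponents and Exact Recovery for Block Bi-clustering by Alternating Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Block bi-clustering seeks the row and column partitions of a noisy $n\times m$ checkerboard matrix. A recent algorithm alternates between two semidefinite programs (SDPs), with Frobenius errors $O(1/\sqrt n)$ and $O(1/\sqrt m)$ for the membership matrices. We determine the true error exponents of this algorithm. Let $\Gamma_r$ and $\Gamma_c$ be the squared separations of the row and column clusters, divided by the noise variance. For Gaussian noise, under explicit conditions on the cluster sizes and the aspect ratio, we prove that the squared errors fall geometrically to $e^{-(1-o(1))\Gamma_r/8}$ and $e^{-(1-o(1))\Gamma_c/8}$. Neither exponent can be improved, even by an estimator that knows the other partition and all block values. The rows are recovered exactly above the sharp threshold $\Gamma_r=8\ln n$. This includes cases where no method recovers the columns exactly and no method based on the row Gram matrix is consistent. The results allow a growing number of unequal clusters and use no sample splitting or rounding.

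## 1 Introduction

Bi-clustering groups the rows and the columns of a data matrix at the same time. It goes back to Hartigan (1972) and is widely used for gene expression data, where one looks for sets of genes that behave alike on sets of samples (Cheng & Church, 2000). In block bi-clustering, both index sets are partitioned, and the expected data matrix is constant on each resulting block.

Several statistical questions about this model have been studied. Gao et al. (2016) found the minimax rate for estimating the signal matrix. Han et al. (2022) proved exponential error bounds for a Lloyd-type method, with an unspecified constant in the exponent. For bipartite networks, Zhou & Amini (2020) obtained optimal clustering rates by a pseudo-likelihood method with data splitting. Even et al. (2025) described, up to logarithmic factors and within the low-degree framework, when the column structure helps an efficient algorithm to cluster the rows.

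For one-sided clustering, the SDP relaxation of K-means by Peng & Wei (2007) is well understood. The error bounds of Mixon et al. (2017) were improved to exponential ones by Fei & Chen (2018) and Giraud & Verzelen (2018), and X. Chen & Yang (2021) located the threshold for exact recovery. The sharpest result we know is that of J. Chen & Yang (2026). Applied to the rows, with $K_R$ equal clusters at comparable distances, it gives the misclustering rate

$$\exp\Big(-\frac{(1-o(1))\,\Gamma_r^2}{8(\Gamma_r+2K_Rm/n)}\Big). \tag{1}$$

This is optimal when the columns have no structure. The term $2K_Rm/n$ is the cost of learning the centers in $m$ dimensions; see also Ndaoud (2022).

Less is known about SDP methods that cluster both sides. Ames (2014) proved exact recovery for planted disjoint bicliques. The work closest to ours is Anonymous (n.d.), which introduced the alternating SDP algorithm and bounded the errors of its iterates by $O(1/\sqrt n)$ and $O(1/\sqrt m)$. That bound has the same order after many steps as after one. The one-sided theory does not apply after the first step, because each later subproblem uses a metric computed from the same noise.

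In this work, we give a sharp analysis of that algorithm without changing it. The contributions are the following.

- For sub-Gaussian noise, including Bernoulli data, the iterates reach the true membership matrices in finitely many steps. In the regime of the earlier $O(1/\sqrt n)$ bound, the error is exactly zero (Theorem 1).
- For Gaussian noise, each side attains its own exponent, $\Gamma_r/8$ or $\Gamma_c/8$. The dimension term in (1) disappears, and errors on one side do not limit the accuracy on the other (Theorem 2).
- These exponents, and the exact recovery thresholds $\Gamma_r=8\ln n$ and $\Gamma_c=8\ln m$, are optimal (Theorem 3).
- Alternation can turn an inconsistent first step into exact recovery (Property 1).

Sections 2 and 3 recall the model and the algorithm. Section 4 states the results, and Section 5 gives an example. The proofs are in the appendices.

## 2 Model and SDP relaxation

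### 2.1 Block model

We observe $X=M+N\in\mathbb R^{n\times m}$. There are unknown partitions $\{C_k\}_{k\le K_R}$ of the rows and $\{E_l\}_{l\le K_C}$ of the columns such that $M_{ij}=c_{k,l}\in\mathbb R$ on $C_k\times E_l$. The numbers $K_R,K_C\ge2$ are known. With $n_k=|C_k|$ and $m_l=|E_l|$, the membership matrices are the orthogonal projections

$$U^\star=\sum_k\frac{\mathbf 1_{C_k}\mathbf 1_{C_k}^\top}{n_k},\qquad V^\star=\sum_l\frac{\mathbf 1_{E_l}\mathbf 1_{E_l}^\top}{m_l}.$$

They satisfy $U^\star M=MV^\star=M$.

The entries of $N$ are independent. The noise is *Gaussian* if $N_{ij}\sim\mathcal N(0,\sigma^2)$, and *sub-Gaussian* if $\mathbb Ee^{tN_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$. The second class allows unequal variances and contains Bernoulli data, with $\sigma^2=1/4$.

Let $n_{\min}$ and $m_{\min}$ be the smallest cluster sizes. We define

$$\Gamma_r=\frac1{\sigma^2}\min_{k\ne k'}\sum_lm_l(c_{k,l}-c_{k',l})^2,\qquad \Gamma_c=\frac1{\sigma^2}\min_{l\ne l'}\sum_kn_k(c_{k,l}-c_{k,l'})^2,$$

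$$\Gamma=\min(\Gamma_r,\Gamma_c),\qquad \kappa=\max\Big(\frac n{n_{\min}},\frac m{m_{\min}}\Big)\ge\max(K_R,K_C).$$

### 2.2 SDP relaxation and low-rank approximation

Following Anonymous (n.d.), we maximize $F(U,V)=\operatorname{Tr}(X^\top UXV)$. The row variable ranges over

$$\mathbb S_U=\{U\in\mathbb R^{n\times n}:U\succeq0,\ U\ge0,\ U\mathbf 1=\mathbf 1,\ \operatorname{Tr}U=K_R\},$$

and $\mathbb S_V$ is defined with $m$ and $K_C$ in place of $n$ and $K_R$. The low-rank variant also requires $U=Y^\top Y$ for an entrywise nonnegative $Y$ with a prescribed number $r_U\ge K_R$ of rows, and likewise for $V$.

To treat both variants, we fix any nonrandom compact sets with

$$U^\star\in\mathbb F_U\subseteq\mathbb S_U,\qquad V^\star\in\mathbb F_V\subseteq\mathbb S_V.$$

## 3 Algorithm: alternating SDP

**Algorithm 1** (Anonymous, n.d.). Set $V_0=I$. For $p=1,2,\dots$, choose

$$U_p\in\arg\max_{U\in\mathbb F_U}F(U,V_{p-1}),\qquad V_p\in\arg\max_{V\in\mathbb F_V}F(U_p,V).$$

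Ties may be broken arbitrarily. Over $\mathbb S_U$ and $\mathbb S_V$, each subproblem is a convex SDP. In the low-rank variant, our results, like the earlier ones, concern global solutions of the subproblems.

## 4 Theoretical properties

Fix $\varepsilon\in(0,1)$, and let $L_\varepsilon$ be a sufficiently large constant depending only on $\varepsilon$. The phrase *with high probability* means with probability at least

$$1-e^{-\Gamma/L_\varepsilon}-e^{-\min(n,m)}.$$

### 4.1 Exact recovery under sub-Gaussian noise

**Theorem 1.** *Suppose that the noise is sub-Gaussian and*

$$\Gamma\ge L_\varepsilon\kappa^2,\qquad(1-\varepsilon)\Gamma_r\ge8\ln n,\qquad(1-\varepsilon)\Gamma_c\ge8\ln m.$$

*Then, with high probability, $V_p=V^\star$ and $U_{p+1}=U^\star$ for every $p\ge1$ such that $\big(\Gamma/(L_\varepsilon\kappa)\big)^{2p}\ge m$.*

Proof. See Appendix D. □

**Remark 1.** Put $\Delta_r=\min_{k\ne k'}\max_l|c_{k,l}-c_{k',l}|$ and $\delta_r=\sigma\max(\max_{k,l}|c_{k,l}|,\sigma)/\Delta_r^2$, and define $\delta_c$ likewise. For $n\asymp m$, bounded $\kappa$ and $\delta_r\asymp\delta_c$, Theorem 3 of Anonymous (n.d.) gives

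$$\|U_p-U^\star\|_{\mathsf F}=O(\delta_r/\sqrt n)\quad(p\ge2),\qquad\|V_p-V^\star\|_{\mathsf F}=O(\delta_c/\sqrt m)\quad(p\ge1).$$

Since $\Gamma_r\ge m_{\min}/\delta_r$ and $\Gamma_c\ge n_{\min}/\delta_c$, these bounds tend to zero only if $\Gamma/\sqrt n\to\infty$. In that case Theorem 1 applies with $p=1$, so all of these errors are zero with probability tending to one.

### 4.2 p-step error under Gaussian noise

The main theorem does not require either partition to be exactly recoverable.

**Theorem 2.** *Suppose that the noise is Gaussian and*

$$\Gamma\ge L_\varepsilon\,\kappa\,\min\{\kappa,\max(1,m/n)\}, \tag{2}$$

$$ne^{-(1-\varepsilon)\Gamma_r/8}\le m\Gamma_c,\qquad me^{-(1-\varepsilon)\Gamma_c/8}\le n\Gamma_r. \tag{3}$$

*Then, with high probability, the following statements hold.*

1. *For all $p\ge2$,*
$$\|U_p-U^\star\|_{\mathsf F}^2\le\max\{e^{-(1-\varepsilon)\Gamma_r/8},2^{-p}\},\qquad\|V_p-V^\star\|_{\mathsf F}^2\le\max\{e^{-(1-\varepsilon)\Gamma_c/8},2^{-p}\}.$$
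2. *If $(1-\varepsilon)\Gamma_r\ge8\ln n$, then $U_p=U^\star$ for all $p\ge2+\log_2n$.*
3. *If $(1-\varepsilon)\Gamma_c\ge8\ln m$, then $V_p=V^\star$ for all $p\ge2+\log_2m$.*

*If $\Gamma\ge L_\varepsilon\kappa^2$, then on the same event every global maximizer of $F$ over $\mathbb F_U\times\mathbb F_V$ satisfies these conclusions with $p=\infty$.*

Proof. See Appendix D. □

**Remark 2.** For bounded $\kappa$, condition (2) asks only that $\Gamma$ exceed a constant. If $X$ is oriented so that $m\le n$, it reads $\Gamma\ge L_\varepsilon\kappa$. For $n=m$ and $K_R=K_C\le\sqrt n$ balanced clusters, this agrees up to logarithmic factors with the low-degree barrier of Even et al. (2025). We assume nothing about the singular values of $M$ or the largest distance between centers.

**Remark 3.** Condition (3) holds in each of the following cases:

- $n\asymp m$ and $\Gamma$ is large;
- $(c_{k,l})$ is a multiple of a fixed matrix, $\kappa$ is bounded and $\Gamma$ is large, at any aspect ratio, since then $n\Gamma_r\asymp m\Gamma_c$;
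- the inequalities in statements 2 and 3 both hold, at any aspect ratio.

For $m\ge n$, it is enough that $(1-\varepsilon)\Gamma_c\ge8\ln(m/n)$. We do not know whether (3) can be removed.

**Remark 4.** The bounds pass to labels by a standard argument (Lei & Rinaldo, 2015). Let $\tilde U$ be the fitted matrix from an $A$-approximate $K_R$-means clustering of the rows of $U_p$. Then $\|\tilde U-U^\star\|_{\mathsf F}\le(1+\sqrt A)\|U_p-U^\star\|_{\mathsf F}$. Call $i\in C_k$ bad if row $i$ of $\tilde U-U^\star$ has squared norm at least $1/(4n_k)$. At most a fraction $4(1+\sqrt A)^2\|U_p-U^\star\|_{\mathsf F}^2$ of each cluster is bad. Good rows from different clusters have different fitted centers. If this fraction is below one, all good rows are therefore correctly clustered.

The difficulty in Theorem 2 is that $V_p$ depends on all the noise and may be much less accurate than we want $U_{p+1}$ to be. We show that $V_p$ nearly maximizes $F(U^\star,\cdot)$, a function that is independent of the within-cluster noise $(I-U^\star)N$. We then show that no near-maximizer of this function can align with that noise much better than a fixed matrix does. This needs no uniqueness or stability of SDP solutions.

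The idea of testing near-maximizers against independent Gaussian noise by a rotation appears in Ding et al. (2015, Lemma 2.3). We combine it with the Maurey–Pisier interpolation (Pisier, 1986) to keep the constant $1/8$.

### 4.3 Optimality

The exponent $1/8$ is the known minimax exponent for Gaussian mixtures (Lu & Zhou, 2016). The following version holds for the Frobenius loss and for each choice of block values.

**Theorem 3.** *Suppose that the noise is Gaussian, $\Gamma_r\ge L_\varepsilon\kappa$ and $(1+\varepsilon)\Gamma_r\le8\ln n$. Let the row partition be uniformly random with given sizes. Let $\hat U$ be any estimator, possibly using $V^\star$, the block values and the cluster sizes. Then, with probability at least $1-e^{-\Gamma_r}$,*

$$\|\hat U-U^\star\|_{\mathsf F}^2\ge e^{-(1+\varepsilon)\Gamma_r/8}.$$

*The corresponding statement holds for the columns.*

Proof. See Appendix E. □

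**Remark 5.** Let $n,m\to\infty$, with the rows in random order. Suppose that $\Gamma/(\kappa\min\{\kappa,\max(1,m/n)\})\to\infty$ and that (3) holds for some fixed $\varepsilon$. Take $p\ge2+\log_2n$. By Theorems 2 and 3, with probability tending to one,

$$\|U_p-U^\star\|_{\mathsf F}^2=\begin{cases}e^{-(1+o(1))\Gamma_r/8},&\text{if }\limsup\Gamma_r/\ln n<8,\\[2pt]0,&\text{if }\liminf\Gamma_r/\ln n>8.\end{cases}$$

## 5 An example: alternation versus a single step

Let $\sigma=1$, let $n$ be a multiple of $6$, and let $m=n^3$. Take three equal row clusters and two equal column clusters, both uniformly random, with

$$(c_{k,l})=\begin{pmatrix}\alpha&\alpha\\-\alpha&-\alpha\\\beta&-\beta\end{pmatrix},\qquad\alpha^2=\frac{9\ln n}{4m},\qquad\beta^2=\frac{27\ln n}{2n}.$$

Then $\Gamma_r=9\ln n$ and $\Gamma_c=18\ln n=6\ln m$.

**Property 1.** *As $n\to\infty$, each of the following holds with probability tending to one.*

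1. *Any given estimator $\hat U$ that depends only on $XX^\top$ satisfies $\|\hat U-U^\star\|_{\mathsf F}\ge1/2$.*
2. *Any given estimator $\hat V$ differs from $V^\star$.*
3. *Algorithm 1 gives $U_p=U^\star$ for all $p\ge2+\log_2n$.*

Proof. See Appendix E. □

The first statement covers K-means, spectral clustering and the one-sided SDP, which is the first step of Algorithm 1. The second shows that the success of the algorithm cannot be explained by first recovering the columns exactly.

## 6 Conclusion

Under conditions (2) and (3), the alternating SDP algorithm estimates each partition of a Gaussian checkerboard matrix with the exponent available to an oracle that knows the other partition. It also attains the two exact recovery thresholds separately. Two questions remain open: whether (3) is necessary for this algorithm, and whether the separate exponents extend to sub-Gaussian noise.

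## References

B. P. W. Ames. Guaranteed clustering and biclustering via semidefinite programming. *Math. Program.*, 147:429–465, 2014.

Anonymous. Efficient block bi-clustering by alternating semidefinite programming relaxation. Manuscript under review, n.d.

J. Chen and Y. Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

X. Chen and Y. Yang. Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inf. Theory*, 67(6), 2021.

Y. Cheng and G. M. Church. Biclustering of expression data. In *ISMB*, 2000.

J. Ding, R. Eldan, and A. Zhai. On multiple peaks and moderate deviations for the supremum of a Gaussian field. *Ann. Probab.*, 43(6), 2015. Numbering as in arXiv:1311.5592.

B. Even, C. Giraud, and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

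Y. Fei and Y. Chen. Hidden integrality of SDP relaxations for sub-Gaussian mixture models. In *COLT*, 2018.

C. Gao, Y. Lu, Z. Ma, and H. H. Zhou. Optimal estimation and completion of matrices with biclustering structures. *J. Mach. Learn. Res.*, 17, 2016.

C. Giraud and N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 1, 2018.

R. Han, Y. Luo, M. Wang, and A. R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. *J. R. Stat. Soc. B*, 84(5), 2022.

J. A. Hartigan. Direct clustering of a data matrix. *J. Amer. Statist. Assoc.*, 67, 1972.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43(1), 2015.

Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.

D. G. Mixon, S. Villar, and R. Ward. Clustering subgaussian mixtures by semidefinite programming. *Inf. Inference*, 6(4):389–415, 2017.

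M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 50(4), 2022.

J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.*, 18(1):186–205, 2007.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Zhou and A. A. Amini. Optimal bipartite network clustering. *J. Mach. Learn. Res.*, 21, 2020.

## A Notation and preliminary estimates

By scaling, take $\sigma=1$. Put $\delta=\varepsilon/100$. We choose $\theta>0$ small in terms of $\delta$, with $\theta^{1/8}\le\delta/16$, and then $L_\varepsilon$ large in terms of both. The letter $L$ denotes absolute constants. In Appendices A–D, the noise is sub-Gaussian and $\Gamma\ge L_\varepsilon\kappa$.

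We write the arguments for the row step. Each definition and statement has a counterpart for the column step, obtained by transposing $X$, and we use the same symbols for it.

### A.1 Probabilistic tools

Let $G$ denote a matrix of independent standard Gaussian entries, and let $\|\cdot\|_*$ be the nuclear norm. We use three standard facts (Vershynin, 2018, Sections 5.2, 7.3 and 8.6).

- If $G$ is $s\times t$, then $\mathbb E\|G\|_2\le\sqrt s+\sqrt t$.
- If $\Psi$ is 1-Lipschitz, then $\mathbb P(\Psi(G)>\mathbb E\Psi(G)+u)\le e^{-u^2/2}$.
- (Talagrand's comparison inequality.) Suppose that $\mathbb Ee^{\langle Z,H\rangle}\le e^{\|H\|_{\mathsf F}^2/2}$ for all $H$, and let $\mathcal H$ be a bounded set of matrices. With probability at least $1-2e^{-u^2}$,

$$\sup_{H\in\mathcal H}|\langle Z,H\rangle|\le L\Big(\mathbb E\sup_{H\in\mathcal H}|\langle G,H\rangle|+u\sup_{H\in\mathcal H}\|H\|_{\mathsf F}\Big). \tag{4}$$

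Applying (4) to sets of rank-one matrices shows that, with probability at least $1-e^{-\min(n,m)}$,

$$\|N\|_2\le L(\sqrt n+\sqrt m),\quad\|NV^\star\|_2\le L(\sqrt n+\sqrt\kappa),\quad\|U^\star N\|_2\le L(\sqrt m+\sqrt\kappa). \tag{5}$$

### A.2 Losses

Let $z_i$ be the cluster of row $i$. Put $w_k=\mathbf 1_{C_k}/n_k$ and $d_{kl}=\|M^\top(w_k-w_l)\|^2$, so that $\min_{k\ne l}d_{kl}=\Gamma_r$. Set

$$\Lambda_r=n_{\min}\Gamma_r,\qquad\Lambda_c=m_{\min}\Gamma_c,\qquad\Lambda=\min(\Lambda_r,\Lambda_c).$$

Note that $\Lambda_r\ge L_\varepsilon\max(n,\kappa)$. Define

$$a(U)=\operatorname{Tr}(M^\top(I-U)M),\qquad b(V)=\operatorname{Tr}(M(I-V)M^\top),$$

$$\tau(U)=\operatorname{Tr}((I-U^\star)U),\qquad\tau(V)=\operatorname{Tr}((I-V^\star)V).$$

The relations (6) below are standard; compare Mixon et al. (2017) and Lemma 1 of Anonymous (n.d.).

**Lemma 1.** *Every $U\in\mathbb S_U$ satisfies $0\preceq U\preceq I$ and*

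$$a(U)=\frac12\sum_{i,j}U_{ij}d_{z_iz_j},\qquad\frac12\|U-U^\star\|_{\mathsf F}^2\le\tau(U)=\sum_{z_i\ne z_j}\frac{U_{ij}}{n_{z_i}}\le\frac{2a(U)}{\Lambda_r}. \tag{6}$$

*Moreover, for all $h_1,\dots,h_n\ge0$,*

$$\sum_{z_i\ne z_j}U_{ij}\min(h_i,h_j)\le3\tau(U)\sum_ih_i. \tag{7}$$

Proof. The matrix $U$ is stochastic and positive semidefinite, so its spectrum lies in $[0,1]$. Hence $\|U-U^\star\|_{\mathsf F}^2\le2K_R-2\operatorname{Tr}(UU^\star)=2\tau(U)$. The two identities in (6) follow from symmetry, $U\mathbf 1=\mathbf 1$ and $\operatorname{Tr}U=K_R$. They imply the last inequality.

Since $\min(h_i,h_j)=\int_0^\infty\mathbf 1\{h_i>t\}\mathbf 1\{h_j>t\}\,dt$, it suffices to prove (7) for $h=\mathbf 1_S$. Let $U^\circ$ be $U$ with its diagonal blocks set to zero. Those blocks are positive semidefinite, so $U^\circ\preceq U$. With $\bar h=U^\star h\ge0$,

$$h^\top U^\circ h\le(h-\bar h)^\top U(h-\bar h)+2\bar h^\top U^\circ h.$$

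The first term is at most $\tau(U)|S|$, because $(I-U^\star)U(I-U^\star)\succeq0$ has trace $\tau(U)$. The second is at most $2\tau(U)|S|$, because $\bar h_i\le|S|/n_{z_i}$. □

### A.3 Admissible metrics

Define the nonrandom compact sets

$$\mathcal V=\{V\in\mathbb F_V:b(V)\le\theta\Lambda_r\},\qquad\mathcal U=\{U\in\mathbb F_U:a(U)\le\theta\Lambda_c\}.$$

Put $\rho=2\kappa/(\theta\delta\Gamma)\le1$. The column version of (6) gives

$$m\tau(V)/\theta\le\rho\delta\,b(V)\qquad(V\in\mathbb S_V). \tag{8}$$

In particular, $m\tau(V)\le\theta^2\Lambda_r$ on $\mathcal V$.

Call $V$ *admissible* if

$$0\preceq V\preceq I,\qquad b(V)\le\theta\Lambda_r,\qquad\|NV^{1/2}\|_2^2\le\theta\Lambda_r.$$

Since $\|(I-V^\star)V^{1/2}\|_{\mathsf F}^2=\tau(V)$, every matrix $Y$ with $m$ columns satisfies

$$\|YV^{1/2}\|_2\le\|YV^\star\|_2+\|Y\|_2\min\{1,\sqrt{\tau(V)}\}\qquad(0\preceq V\preceq I). \tag{9}$$

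On the event (5), every $V\in\mathcal V$ is therefore admissible, because

$$\|NV^{1/2}\|_2\le L(2\sqrt n+\sqrt\kappa+\theta\sqrt{\Lambda_r})\le\sqrt{\theta\Lambda_r}.$$

For $V\in\mathcal V$, define the optimality gap

$$\gamma(V)=\max_{V'\in\mathcal V}F(U^\star,V')-F(U^\star,V).$$

Finally, let $\omega(V)$ be the smallest of the following quantities that applies:

- (a) $m\min\{\kappa,\tau(V)\}/\theta$, in all cases;
- (b) $0$, if the noise is Gaussian and $V=I$;
- (c) $\theta^{1/8}\gamma(V)$, if the noise is Gaussian and $V\in\mathcal V$.

The quantity $\omega(V)$ will bound the extra loss caused by using $V$ in the row step. By (8), $\omega(V)\le\delta b(V)\le\theta\Lambda_r$ on $\mathcal V$.

## B Uniform control of the noise

Put $Z=(I-U^\star)N$. For a labeling $\pi:\{1,\dots,n\}\to\{1,\dots,K_R\}$, let $B$ be the $n\times n$ matrix whose $i$-th row is $(w_{\pi(i)}-w_{z_i})^\top$. Then $BU^\star=B$. Define

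$$\ell(\pi)=\|BM\|_{\mathsf F}^2=\sum_id_{z_i\pi(i)},\qquad\Xi(\pi,V)=2\langle Z,BXV\rangle.$$

Let $S=\{i:\pi(i)\ne z_i\}$ and $x\ge\ell(\pi)$. Then $|S|\le x/\Gamma_r$ and $\|B\|_{\mathsf F}^2\le2x/\Lambda_r$. For admissible $V$, it follows that

$$\|BNV^{1/2}\|_{\mathsf F}\le\sqrt{2\theta x},\qquad\|BM(I-V)^{1/2}\|_{\mathsf F}\le\sqrt{2\theta x}. \tag{10}$$

**Lemma 2.** *Fix $\pi\ne z$, $x\ge\ell(\pi)$ and $\lambda\in(0,1]$. With probability at least $1-10e^{-\lambda^2x/8}$,*

$$|\Xi(\pi,V)|\le(\lambda+\delta)x\quad\text{for all admissible }V\text{ with }\omega(V)\le x.$$

Proof. We treat separately the matrices $V$ for which quantity (a), (b) or (c) is at most $x$. Write $\chi=1+\sqrt{2\theta}\le\sqrt2$.

*Case (a).* Let $H=BXV-BM$. Its rows outside $S$ vanish, and (10) gives $\|H\|_{\mathsf F}\le3\sqrt{\theta x}$. The matrix

$$H(I-V^\star)=(BXV^{1/2})\big(V^{1/2}(I-V^\star)\big)$$

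has rank at most $\kappa$, and $\|BXV^{1/2}\|_{\mathsf F}\le2\sqrt x$. Thus

$$\|H(I-V^\star)\|_*\le2\sqrt{x\min\{\kappa,\tau(V)\}}\le2\sqrt{x\min\{\kappa,\theta x/m\}}.$$

Let $\mathcal H$ be the nonrandom set of matrices with this row support and these Frobenius and nuclear norm bounds. Let $G_S$ consist of the rows of $G$ in $S$. For $H\in\mathcal H$,

$$|\langle G,H\rangle|\le\|G_SV^\star\|_{\mathsf F}\|H\|_{\mathsf F}+\|G_S\|_2\|H(I-V^\star)\|_*.$$

Since $|S|\kappa\le x/L_\varepsilon$, we obtain

$$\mathbb E\sup_{\mathcal H}|\langle G,H\rangle|\le3\sqrt{\theta x|S|\kappa}+2\sqrt{x|S|\kappa}+2\sqrt\theta\,x\le3\sqrt\theta\,x.$$

By (4) with $u=\sqrt x$, we have $2\sup_{\mathcal H}|\langle Z,H\rangle|\le12L\sqrt\theta\,x\le\delta x$, except with probability $2e^{-x}$. Also $2|\langle Z,BM\rangle|\le\lambda x$, except with probability $2e^{-\lambda^2x/8}$. Adding the two bounds settles this case.

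*Case (b).* If $I$ is admissible, then $\|BX\|_{\mathsf F}\le\chi\sqrt x$. The matrix $BX$ depends only on $U^\star N$, which is independent of $Z$. Given $U^\star N$, the variable $\Xi(\pi,I)$ is centered Gaussian with variance at most $4\|BX\|_{\mathsf F}^2$. Hence the event that $I$ is admissible and $|\Xi(\pi,I)|>\chi\lambda x$ has probability at most $2e^{-\lambda^2x/8}$. Note that $\chi\lambda\le\lambda+\delta$.

*Case (c).* If $x\ge\theta\Lambda_r$, case (a) already covers every admissible $V\in\mathcal V$. So assume $x<\theta\Lambda_r$.

**Step 1: reduction to an increment of one function.** Let $Q\in\mathbb R^{n\times K_R}$ have orthonormal columns with $QQ^\top=U^\star$. Fix $t\in\{\theta^{-1/4},-\theta^{-1/4}\}$ and put $T=t(I-U^\star)BQ$. Then $Q^\top T=0$. By rotating the basis $Q$, we may assume $T^\top T=\operatorname{diag}(t_k^2)$ with $t_k\ge0$.

Consider the nonrandom compact set

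$$\mathcal I=\{(V,A):V\in\mathcal V,\ A\in\mathbb R^{K_R\times m},\ \|A-Q^\top MV^{1/2}\|_2^2\le\theta\Lambda_r\}$$

and the convex Lipschitz function

$$f(g)=\max_{(V,A)\in\mathcal I}\Big\{2\langle A,(Q^\top M+g)V^{1/2}\rangle-\|A\|_{\mathsf F}^2\Big\},\qquad g\in\mathbb R^{K_R\times m}.$$

For $(V,A)\in\mathcal I$, the bound on $\|B\|_{\mathsf F}$ gives

$$\|T\|_{\mathsf F}\le|t|\sqrt{2x/\Lambda_r},\qquad\|TA\|_{\mathsf F}\le|t|\big(\|BM\|_{\mathsf F}+\|B\|_{\mathsf F}\sqrt{\theta\Lambda_r}\big)\le|t|\chi\sqrt x. \tag{11}$$

Dropping the constraint on $A$ shows that $f(Q^\top N)\le\max_{V'\in\mathcal V}F(U^\star,V')$. If $V\in\mathcal V$ is admissible, then $(V,Q^\top XV^{1/2})\in\mathcal I$. Evaluating at this pair gives

$$f((Q+T)^\top N)\ge F(U^\star,V)+2\langle TQ^\top XV,N\rangle=F(U^\star,V)+t\,\Xi(\pi,V).$$

Thus, simultaneously for all admissible $V\in\mathcal V$,

$$t\,\Xi(\pi,V)\le\gamma(V)+f((Q+T)^\top N)-f(Q^\top N). \tag{12}$$

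**Step 2: rotation.** Write the columns of $Q$ as $q_k$ and those of $T$ as $t_ky_k$. Here $y_k$ is a unit vector if $t_k>0$, and $y_k=0$ otherwise. Put $\phi_k=\arctan t_k$. For $u\in[0,1]$, let $Q_u$ have columns $\cos(u\phi_k)q_k+\sin(u\phi_k)y_k$. With a dot denoting the derivative in $u$,

$$Q_u^\top Q_u=I,\qquad Q_u^\top\dot Q_u=0,\qquad\dot Q_u^\top\dot Q_u=\operatorname{diag}(\phi_k^2)\preceq T^\top T.$$

So $Q_u^\top N$ is a standard Gaussian matrix independent of $\dot Q_u^\top N$.

The function $f$ is differentiable almost everywhere, with gradient $2AV^{1/2}$ for some $(V,A)\in\mathcal I$. By Fubini's theorem, almost surely,

$$f(Q_1^\top N)-f(Q^\top N)=\int_0^1\langle\nabla f(Q_u^\top N),\dot Q_u^\top N\rangle\,du.$$

For fixed $u$, given $Q_u^\top N$, the integrand is centered Gaussian. By (11), its variance is at most $4t^2\chi^2x$. Jensen's inequality in $u$ gives

$$\mathbb E\exp\big\{s\big(f(Q_1^\top N)-f(Q^\top N)\big)\big\}\le\exp(2s^2t^2\chi^2x)\qquad(s\in\mathbb R).$$

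Hence, except with probability $e^{-\lambda^2x/8}$,

$$f(Q_1^\top N)-f(Q^\top N)\le|t|\chi\lambda x. \tag{13}$$

**Step 3: dilation.** Put $G=Q_1^\top N$ and $J=\operatorname{diag}\big(\sqrt{1+t_k^2}\big)$, so that $(Q+T)^\top N=JG$. Let $\Psi(g)=\max_{V\in\mathcal V}\|gV^{1/2}\|_2$, which is 1-Lipschitz. By (8) and (9),

$$\mathbb E\Psi(G)\le3\sqrt\kappa+\theta\sqrt{\Lambda_r}\le\sqrt{\theta\Lambda_r}.$$

Since $x<\theta\Lambda_r$, we have $\Psi(G)\le2\sqrt{\theta\Lambda_r}$, except with probability $e^{-x/2}$.

We can write $J-I=\operatorname{diag}(s_k)\operatorname{diag}(t_k)$ with $0\le s_k\le t_k/2$. Therefore $\|(J-I)A\|_*\le\frac12\|T\|_{\mathsf F}\|TA\|_{\mathsf F}$, and (11) yields

$$f(JG)-f(G)\le2\Psi(G)\max_{(V,A)\in\mathcal I}\|(J-I)A\|_*\le4t^2\sqrt\theta\,x=4x. \tag{14}$$

Combine (12)–(14) for both signs of $t$. If $\theta^{1/8}\gamma(V)\le x$, then

$$|\Xi(\pi,V)|\le(\theta^{1/8}+\chi\lambda+4\theta^{1/4})x\le(\lambda+\delta)x.$$

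The exceptional probabilities in the three cases sum to at most $10e^{-\lambda^2x/8}$. □

We now take a union bound over labelings. Put

$$\nu_r=n\Gamma_re^{-(1-\varepsilon/2)\Gamma_r/8},\qquad\nu_c=m\Gamma_ce^{-(1-\varepsilon/2)\Gamma_c/8}.$$

**Lemma 3.** *There is an event $\mathcal E$ of high probability on which (5) holds and, for all $\pi$ and all admissible $V$,*

$$|\Xi(\pi,V)|\le(1-6\delta)\max\{\ell(\pi),\nu_r,\omega(V)\}, \tag{15}$$

$$|\Xi(\pi,V)|<3\delta\max\{\ell(\pi),\theta\Lambda_r,\omega(V)\}. \tag{16}$$

*The column versions also hold on $\mathcal E$.*

Proof. The case $\pi=z$ is trivial. Fix $\lambda\in\{1-8\delta,\delta\}$ and set

$$q=e^{-(1-\delta)\lambda^2\Gamma_r/8},\qquad x_j=(1+\delta)^j\Gamma_r\max(1,nq),\quad j\ge0.$$

A labeling with $\ell(\pi)\le x_j$ changes at most $s=x_j/\Gamma_r$ labels, and $s\ge nq$. Give each labeling the weight $(q/\kappa)^{|S|}$. The total weight is at most $(1+q)^n$, so the number of such labelings is at most

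$$(\kappa/q)^s(1+q)^n\le(e\kappa/q)^s\le\exp\{\delta^3x_j/16+(1-\delta)\lambda^2x_j/8\}.$$

Here we used $\ln(e\kappa)\le\kappa\le\delta^3\Gamma_r/16$. Thus the conclusion of Lemma 2 holds for all pairs $(\pi,x_j)$ with $0<\ell(\pi)\le x_j$, except with probability

$$10\sum_{j\ge0}e^{-\delta^3x_j/16}\le\tfrac14e^{-\Gamma/L_\varepsilon}.$$

Given $\pi\ne z$ and an admissible $V$, let $y=\max\{\ell(\pi),nq\Gamma_r,\omega(V)\}$. Then $y\ge x_0$, so some $j$ satisfies $y\le x_j\le(1+\delta)y$. This gives

$$|\Xi(\pi,V)|\le(\lambda+\delta)(1+\delta)y.$$

For $\lambda=1-8\delta$, we have $nq\Gamma_r\le\nu_r$, and (15) follows. For $\lambda=\delta$, we have $nq\Gamma_r\le\kappa q\Lambda_r\le\theta\Lambda_r$, and (16) follows. Intersect these two events with their column versions and with (5). □

## C One-step error

Put $D(U,V)=F(U,V)-F(U^\star,V)$ and

$$R(V)=\begin{cases}\max\{\nu_r,\omega(V)\},&\text{if this maximum exceeds }\Gamma_r,\\0,&\text{otherwise.}\end{cases}$$

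The next lemma reduces the SDP error to the margins of individual rows. For a fixed metric, reductions of this kind appear in Fei & Chen (2018) and, with the sharp constant, in J. Chen & Yang (2026). We need a two-sided inequality that is uniform in $V$.

**Lemma 4.** *On $\mathcal E$, let $V$ be admissible with $\omega(V)\le\theta\Lambda_r$; this includes every $V\in\mathcal V$. Then*

$$|D(U,V)+a(U)|\le(1-\delta)a(U)+R(V)\qquad\text{for all }U\in\mathbb S_U. \tag{17}$$

*In particular, every maximizer $U$ of $F(\cdot,V)$ over $\mathbb F_U$ satisfies $a(U)\le R(V)/\delta$.*

Proof. Let $Z_i^\top$ be row $i$ of $Z$, and define

$$\xi_{il}=2Z_i^\top VX^\top(w_l-w_{z_i}),\qquad\hat d_{kl}=\|V^{1/2}X^\top(w_k-w_l)\|^2.$$

Then $\Xi(\pi,V)=\sum_i\xi_{i\pi(i)}$. Expanding $X=U^\star X+Z$ and using $U^\star Z=0$ gives

$$D(U,V)=-\frac12\sum_{i,j}U_{ij}\hat d_{z_iz_j}+\sum_{i,j}U_{ij}\xi_{iz_j}+\operatorname{Tr}(Z^\top UZV).$$

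The last term lies between $0$ and $\tau(U)\|NV^{1/2}\|_2^2\le2\theta a(U)$. Applying (10) to a labeling that moves one row from $C_k$ to $C_l$ gives $|\hat d_{kl}-d_{kl}|\le L\sqrt\theta\,d_{kl}$. Hence

$$\Big|D(U,V)+a(U)-\sum_{i,j}U_{ij}\xi_{iz_j}\Big|\le\delta a(U). \tag{18}$$

For each row, define

$$r_i=\max_l\{\xi_{il}-(1-6\delta)d_{z_il}\},\qquad h_i=\max\{d_{z_il}:\xi_{il}\ge3\delta d_{z_il}\}.$$

Both are nonnegative, since $l=z_i$ is allowed.

Let $\pi$ attain the maxima defining the $r_i$. By (15),

$$\sum_ir_i=\Xi(\pi,V)-(1-6\delta)\ell(\pi)\le R(V).$$

When $R(V)=0$, this uses that either $\pi=z$ or $\ell(\pi)\ge\Gamma_r$.

Let $\pi'$ attain the maxima defining the $h_i$. Then $\Xi(\pi',V)\ge3\delta\ell(\pi')$. So (16) forces $\sum_ih_i=\ell(\pi')<\theta\Lambda_r$.

For $z_i\ne z_j$ and $d=d_{z_iz_j}$, we claim that

$$\xi_{iz_j}+\xi_{jz_i}\le(1-3\delta)d+r_i+r_j+\min(h_i,h_j).$$

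If one term on the left is below $3\delta d$, bound the other by the definition of $r_i$ or $r_j$. Otherwise $\min(h_i,h_j)\ge d$, and we bound both terms in that way. This proves the claim.

Multiply by $U_{ij}/2$ and sum. By (6) and (7),

$$\sum_{i,j}U_{ij}\xi_{iz_j}\le(1-3\delta)a(U)+R(V)+\tfrac32\tau(U)\theta\Lambda_r\le(1-2\delta)a(U)+R(V).$$

The same argument applies to $-\xi$, because (15) and (16) are two-sided. Together with (18), this proves (17). A maximizer has $D(U,V)\ge0$, which gives the last assertion. □

## D Proofs of Theorems 1 and 2

We work on $\mathcal E$ and assume (3), which also holds under the hypotheses of Theorem 1. Since $\Gamma_r\ge L_\varepsilon\kappa$,

$$\nu_r/\delta\le(\theta/\kappa)\,ne^{-(1-\varepsilon)\Gamma_r/8}\le\theta\Lambda, \tag{19}$$

and likewise for $\nu_c$. The second inequality uses $n/\kappa\le\Lambda_r$ and, together with (3), $m\Gamma_c/\kappa\le\Lambda_c$.

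The first step may fail to cluster the rows. The next two lemmas show that it nevertheless preserves the separation between columns.

**Lemma 5.** *If $U\in\mathbb S_U$, $0\preceq V\preceq I$ and $F(U,V)\ge F(U^\star,V^\star)$, then $a(U)\le10\kappa\|N\|_2^2$.*

Proof. Let $y^2=\langle M,M-UMV\rangle$, so that $y^2\ge a(U)$. The self-adjoint map $H\mapsto H-UHV$ has spectrum in $[0,1]$. Hence $\|M-UMV\|_{\mathsf F}\le y$. Also, $M-UMV$ has rank at most $2\kappa$. Expanding the hypothesis gives

$$y^2\le2\langle N,UMV-M\rangle+\operatorname{Tr}(N^\top UNV)\le2\sqrt{2\kappa}\,\|N\|_2\,y+\kappa\|N\|_2^2.$$

Thus $y\le(\sqrt2+\sqrt3)\sqrt\kappa\,\|N\|_2$. □

**Lemma 6.** *Suppose that either (i) $\Gamma\ge L_\varepsilon\kappa^2$, or (ii) the noise is Gaussian and $\Gamma\ge L_\varepsilon\kappa\max(1,m/n)$. Then $U_1\in\mathcal U$, and*

$$b(V_p)\le\theta\Lambda,\qquad a(U_{p+1})\le\theta\Lambda\qquad(p\ge1).$$

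*In case (i), we also have*

$$a(U_1)\le\delta^{-1}\max\{\nu_r,\kappa m/\theta\}. \tag{20}$$

Proof. In case (i), we have $\kappa m/\theta\le\delta\theta\Lambda_c$ and $\kappa n/\theta\le\delta\theta\Lambda_r$.

If $m\le n$, then $I$ is admissible by (5), and $\omega(I)\le\kappa m/\theta\le\theta\Lambda_r$. Lemma 4 gives (20). If $m>n$, note that $F(U_1,I)\ge F(U^\star,I)\ge F(U^\star,V^\star)$. Lemma 5 and (5) give $a(U_1)\le L\kappa m$, and (20) holds again.

By (19) and (20), $a(U_1)\le\theta\Lambda_c$. So $U_1\in\mathcal U$, and

$$\omega(U_1)\le\min\{\kappa n/\theta,\ \delta a(U_1)\}\le\delta\theta\Lambda.$$

In case (ii), $\Lambda_r\ge L_\varepsilon\max(n,m)$. So $I$ is admissible and $\omega(I)=0$. Lemma 4 and (19) give $a(U_1)\le\theta\Lambda$. Again $U_1\in\mathcal U$ and $\omega(U_1)\le\delta\theta\Lambda$.

In both cases, the column version of Lemma 4 gives $b(V_1)\le\theta\Lambda$. If $b(V_p)\le\theta\Lambda$, then $V_p\in\mathcal V$ and $\omega(V_p)\le\delta\theta\Lambda$ by (8). Lemma 4 and (19) give $a(U_{p+1})\le\theta\Lambda$. The column version then gives $b(V_{p+1})\le\theta\Lambda$, which completes the induction. □

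**Proof of Theorem 1.** By (19), $\nu_r,\nu_c\le1$. Hence $R\le\omega$ on both sides, and $R=0$ whenever $\omega\le\Gamma$. Lemma 6 allows us to apply Lemma 4 at every later step. With (8), this gives

$$b(V_p)\le\rho\,a(U_p),\qquad a(U_{p+1})\le\rho\,b(V_p).$$

By (20),

$$\omega(U_p)\le\rho\delta\,a(U_p)\le\rho^{2p-1}\kappa m/\theta\le\rho^{2p}m\Gamma.$$

Since $\rho\le L_\varepsilon\kappa/\Gamma$, the condition on $p$ gives $\omega(U_p)\le\Gamma$. So $b(V_p)=0$, and $V_p=V^\star$ by (6). Then $\omega(V_p)=0$, and $U_{p+1}=U^\star$. □

**Proof of Theorem 2.** Condition (2) implies one of the two cases of Lemma 6. So $U_p\in\mathcal U$ and $V_p\in\mathcal V$ for all $p\ge1$.

Let $\tilde V$ maximize $F(U^\star,\cdot)$ over $\mathcal V$. Then $\gamma(\tilde V)=0$, so $R(\tilde V)\le\nu_r$. The definition of $V_p$ gives $F(U_p,V_p)\ge F(U_p,\tilde V)$. Using both sides of (17),

$$\begin{aligned}\gamma(V_p)&\le D(U_p,V_p)-D(U_p,\tilde V)\\&\le2a(U_p)+R(V_p)+R(\tilde V)\\&\le2a(U_p)+2\nu_r+\theta^{1/8}\gamma(V_p).\end{aligned}$$

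Hence $\gamma(V_p)\le4(a(U_p)+\nu_r)$. Since $\theta^{1/8}\le\delta/16$,

$$\omega(V_p)\le\frac\delta2\max\{a(U_p),\nu_r\}. \tag{21}$$

Lemma 4 now gives a recursion that involves only the row loss:

$$a(U_{p+1})\le\max\{\nu_r/\delta,\ a(U_p)/2\}.$$

Starting from $a(U_2)\le\theta\Lambda$, we obtain

$$a(U_p)\le\max\{\nu_r/\delta,\ 2^{2-p}\theta\Lambda_r\}\qquad(p\ge2). \tag{22}$$

By (6), $\|U_p-U^\star\|_{\mathsf F}^2\le4a(U_p)/\Lambda_r$. With the first inequality in (19), this proves the row bound in statement 1.

Suppose now that $(1-\varepsilon)\Gamma_r\ge8\ln n$. Then $\nu_r/\delta\le1$ by (19). For $p\ge1+\log_2n$, inequality (22) gives $a(U_p)\le\Gamma_r$. By (21), $\omega(V_p)\le\Gamma_r$, so $R(V_p)=0$ and $U_{p+1}=U^\star$. This proves statement 2.

For the columns, apply the same argument to the consecutive iterates $V_p,U_{p+1},V_{p+1}$. This gives the column bound and statement 3.

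Finally, let $\Gamma\ge L_\varepsilon\kappa^2$, and let $(\hat U,\hat V)$ be a global maximizer. By symmetry, assume $m\ge n$. Lemma 5 shows that $\hat U$ satisfies (20). Each of $\hat U$ and $\hat V$ maximizes $F$ when the other is fixed. After (20), the proofs above use only this property. They therefore apply to the constant sequence $(U_p,V_p)=(\hat U,\hat V)$, and we let $p\to\infty$. □

## E Proofs of Theorem 3 and Property 1

**Proof of Theorem 3.** Let clusters $1$ and $2$ be the closest pair, and let $p_1,p_2$ be the densities of their rows. Put

$$\psi=\int\min(p_1,p_2)=\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt{\Gamma_r}/2\big).$$

Since $\Gamma_r\ge L_\varepsilon\kappa$, the usual Gaussian tail estimates give

$$64\kappa e^{-(1+\varepsilon/2)\Gamma_r/8}\le\psi\le1/4.$$

Generate each row of $C_k$, $k=1,2$, as follows. With probability $\psi$, mark it and draw it from $\min(p_1,p_2)/\psi$. Otherwise draw it from $(p_k-\min(p_1,p_2))/(1-\psi)$.

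Let $s_k$ be the number of marked rows in $C_k$, and let $s=\min(s_1,s_2)$. By Chernoff's inequality, $s\ge n_{\min}\psi/2$ and $s_1\le n_1/2$, except with probability $3e^{-n_{\min}\psi/8}$. Assume that both inequalities hold.

Choose a uniformly random matching of size $s$ between the marked rows of $C_1$ and those of $C_2$. Condition on $X$, the marks, the unordered pairs, and the labels of all unpaired rows. Exchanging the labels within a pair leaves the joint density unchanged. So the $s$ orientations are independent fair coins.

For the smaller index $i$ in a pair, restrict row $i$ of $U^\star$ to the unmarked indices of $C_1$. Depending on the orientation, this vector is identically $1/n_1$ or identically $0$. The two possibilities are at squared distance at least $1/(2n)$. For at least one orientation, row $i$ of $\hat U-U^\star$ therefore has squared norm at least $1/(8n)$.

By Hoeffding's inequality, at least $s/4$ pairs have such an orientation, except with probability $e^{-s/8}$. Then

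$$\|\hat U-U^\star\|_{\mathsf F}^2\ge\frac s{32n}\ge\frac\psi{64\kappa}\ge e^{-(1+\varepsilon)\Gamma_r/8}.$$

The hypothesis on $n$ gives $n_{\min}\psi\ge64e^{\varepsilon\Gamma_r/16}$. So the total exceptional probability is at most $4e^{-n_{\min}\psi/16}\le e^{-\Gamma_r}$. □

**Proof of Property 1.** Statements 2 and 3 follow from Theorems 3 and 2, respectively, with $\varepsilon=1/10$ and $\kappa=3$.

For statement 1, we use the standard second moment method. Put $\eta=\mathbf 1_{C_1}-\mathbf 1_{C_2}$. Multiplying $X$ on the right by an independent Haar orthogonal matrix does not change $XX^\top$. We may therefore assume that

$$X=\sqrt m\,\alpha\,\eta v^\top+\sqrt m\,\beta\,\mathbf 1_{C_3}v'^\top+N,$$

where $(v,v')$ is a uniformly random orthonormal pair.

Condition on the partition and on $v'$, and compare the law of $X$ with its law when $\alpha=0$. Let $v,\tilde v$ be independent uniform unit vectors orthogonal to $v'$. The second moment of the likelihood ratio is

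$$\mathbb E\exp\{m\alpha^2\|\eta\|^2\langle v,\tilde v\rangle\}\le\exp\Big\{\frac{(m\alpha^2n)^2}{2(m-1)}\Big\}\to1.$$

So the total variation distance tends to zero, uniformly in the conditioning. It is thus enough to treat $\alpha=0$, in which case $\hat U$ is independent of $\eta$ given $C_3$.

Given $C_3$, the matrix $U^\star=U^\star(\eta)$ is a fixed matrix plus $\eta\eta^\top/\|\eta\|^2$. For an independent copy $\tilde\eta$,

$$\|U^\star(\eta)-U^\star(\tilde\eta)\|_{\mathsf F}^2=2-2\langle\eta,\tilde\eta\rangle^2/\|\eta\|^4\to2$$

in probability. For every fixed matrix $W$, the triangle inequality then gives

$$\mathbb P\big(\|W-U^\star(\eta)\|_{\mathsf F}<\tfrac12\big)^2\le\mathbb P\big(\|U^\star(\eta)-U^\star(\tilde\eta)\|_{\mathsf F}<1\big)\to0.$$

The bound is uniform in $W$, which proves statement 1. □
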